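# Nearly Tight Gap between Reconfigurable Meshes and Meshes with Static Buses

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine, up to a factor $O((\log\log n)^2)$, the time that an $n\times n$ mesh with static unit-delay buses needs to simulate one step of the $n\times n$ reconfigurable mesh, each processor standing in for the one at the same position. With $\log n$ wires per row and column, $O(\log^2 n)$ steps suffice and $\Omega(\log^2 n/(\log\log n)^2)$ are necessary. With one wire per row and column, the bounds are $O(\log^3 n)$ and $\Omega(\log^3 n/(\log\log n)^2)$. The lower bounds hold for every fixed layout of the wires, even with randomization and unlimited local computation. The algorithms are deterministic. They use word-wide local links and individually driven wires whose partition may vary between rows and between columns.

## I. INTRODUCTION

In the reconfigurable mesh (RM), the processors rebuild the bus system at every step, and the buses may bend, branch and cross [13, 17]. A basic question is what this ability is worth. If the switches are removed and the same amount of wire is laid out in the best possible fixed pattern, how much slower does the machine become?

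Matsumae studied this question through the mesh with separable buses (MSB), whose buses stay within a row or column. With a constant number of equally partitioned word-wide buses per row and column, the slowdown is polynomial [9]. When the $\log n$ wires of a bus are partitioned separately, it falls to $O(\log^2 n)$ [11], and to $O(\log n)$ with pipelining [10]. The MSB simulates the RM in $O(\log^2 n)$ steps [12], so these results give slowdowns $O(\log^4 n)$ and $O(\log^3 n)$ for the RM.

We know of no earlier superlogarithmic lower bound for arbitrary layouts. With word-wide buses, diameter and bisection arguments give only constants. The classical separation of the RM from the CRCW PRAM, by parity, has order $\log n/\log\log n$ [3, 13].

We prove the following bounds on the time to simulate one step of the RM.

| Wires per row and column | Lower bound (Theorem 2) | Upper bound (Theorem 1) |
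|---|---|---|
| $\log n$ | $\Omega(\log^2 n/(\log\log n)^2)$ | $O(\log^2 n)$ |
| $1$ | $\Omega(\log^3 n/(\log\log n)^2)$ | $O(\log^3 n)$ |

Our static model is more liberal than that of [11]: different rows may be partitioned differently, and a processor may drive several wires at once. The algorithm uses this freedom, and the lower bound holds in spite of it.

The lower bound is the main result. Its idea is as follows. There are $m=\Theta(\log n/\log\log n)$ well-separated length scales, so with $B$ wires per row a typical scale receives $B/m$ of them. A square of side $s=n^{\Omega(1)}$ can permute its buses in a way that takes $\Theta(s\log n)$ bits to describe. Exporting this description takes about $m\log n/B$ steps. We construct configurations in which one scale learns almost nothing until the scale below has exported a fixed fraction of its information. Pipelining then fails, and the $m$ delays add up.

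The key step is a lemma on products of permutations under simultaneous broadcasts. It is related to pointer chasing [15] and to the hiding of group products [1, 8]. Here, however, a player may publish almost all of its permutation, as well as a constant fraction of the information in the rest. The proof borrows random pinning from [14, 16], and the construction borrows the subgroup chain of [6].

Section II defines the models. Section III gives the algorithm, Section IV proves the lower bound, and Section V lists what remains open.

## II. PRELIMINARIES

### A. Models

A mesh has $n\times n$ synchronous processing elements (PEs), with local links between neighbors. Logarithms are binary, and $n$ is sufficiently large.

In the RM, each PE has four ports, joined to the facing ports of its neighbors. In a step, a PE partitions its ports, fuses the ports of each class, and may write a word to each port. A port reads $\phi$ if nothing is written on its bus, the common value if all writers agree, and $\perp$ otherwise.

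A *static mesh of width $B$* has a fixed family of *wires*. A wire is a connected subgraph of the grid with at least one edge, and its *length* is its number of edges. Each grid edge belongs to at most $B$ wires. In a step, a PE may write one bit on each wire through it, and all PEs on a wire learn the set of bits written there. The bit-model mesh with $L$ partitioned buses of [11] has width $L$, and its word-model version has width $L\lceil\log n\rceil$.

In Section III, local links and local operations handle $O(\log n)$ bits per step, as in [11]. In Section IV, local links, memory and computation are unlimited, and the PEs share random coins. There we assume that everything sent in a step depends on the states at the start of that step. Separating local communication from broadcasting achieves this at the cost of a factor two.

### B. The Simulation Problem

Each PE of the static mesh receives the port partition and the written values of the RM processor at the same position. It must output the values read by that processor. As in [11], this is a labeling problem on the *port-connectivity graph*, whose vertices are the ports and whose components are the buses.

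A randomized simulation has a worst-case time bound. On every input, all its outputs must be correct with probability at least $2/3$.

## III. SIMULATION ALGORITHM

We may assume that $n$ is a power of two, since a PE can play a constant number of PEs. Put $w=\log n$ and $\kappa=\lceil\frac12\log w\rceil$. Row $r$ receives three families of wires, cut into aligned segments. Columns are treated in the same way.

- *Tree wires:* for each $1\le i\le w$, one wire with segments of $2^i$ PEs.
- *Relay wires:* for each positive multiple $i\le w$ of $\kappa$, a bundle of $\kappa$ wires with segments of $2^i$ PEs.
- *Express bus:* $w$ wires with segments of $2^{1+(r\bmod w)}$ PEs.

The width is at most $3w$. A *block* is an aligned $s\times s$ square, with $s$ a power of two. All blocks of one size work simultaneously. The *express rows* and *express columns* of a block are those whose express segments have $s$ PEs. They occur with period $w$.

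### A. Component Labeling within a Block

**Lemma 1** *In every row of a block, the leftmost PE that wishes to speak can broadcast $b=O(w)$ bits in $O(b/\kappa+\sqrt w)$ steps. In the express rows, $O(1)$ steps suffice. The same holds for columns.*

Proof: We select the speaker as in [4]. Each candidate writes 1 on every tree segment of the block in whose left half it lies. It is leftmost exactly when it hears nothing on the segments in whose right half it lies.

An express row then needs $O(1)$ steps. If $s<2^\kappa$, any row can use local links. Otherwise the row consists of at most $2^\kappa=O(\sqrt w)$ segments of one relay bundle. The message is pipelined outward through these segments in pieces of $\kappa$ bits, using local links at the joints. ∎

Place vertex $v$ of an $s$-vertex graph at the diagonal PE $(v,v)$. In a *fetch*, each $v$ obtains data from a vertex $f(v)$ of its choice. In a *store*, each $v$ may send data to $f(v)$, which receives one of the items sent to it.

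Both operations take $O(1)$ broadcasts. After $v$ announces $f(v)$ along its row, PE $(v,f(v))$ relays between row $v$ and column $f(v)$. A further fetch with the same $f$ transmits only the data.

**Lemma 2** *Suppose that each edge of an $s$-vertex graph is held by one of its ends, and that each vertex holds at most two edges. Then a block can label every component by one of its vertices in $O(w)$ steps.*

Proof: **Phase 1:** *{growing clusters}* We maintain connected clusters, initially singletons, each labeled by a leader. A cluster is *open* if it is not a whole component.

In one round, $O(1)$ fetches and stores give each open cluster $c$ an adjacent cluster $f(c)$. Deterministic coin tossing [5, 7] properly colors the graph $c\to f(c)$ with $O(1)$ colors in $O(\log^* n)$ iterations. The first iteration uses only the names $c$ and $f(c)$. Each later one fetches $O(\log w)$ bits along $f$.

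For each color in turn, the unmatched clusters $c$ of that color propose to $f(c)$, which accepts one proposal if it is unmatched. Afterwards, every unmatched open $c$ has $f(c)$ matched, and it joins that pair. Thus every open cluster is merged with another.

A round costs $O(w/\kappa+\sqrt w\log^* n)=O(w/\log w)$ steps. After $\lceil\log w\rceil$ rounds, every open cluster has at least $w$ vertices.

**Phase 2:** *{moving to the express grid}* Sort the vertices of open clusters by label and index. To do this, PE $(u,v)$ compares $u$ with $v$, and each row sums its comparison bits with a pipelined tree of bit-serial adders on the tree wires. This takes $O(w)$ steps.

Call the sorted positions $w,2w,\dots$ *anchors*. Every open cluster contains an anchor. Map each of its vertices to the nearest anchor of the cluster, map the edges accordingly, and join consecutive anchors of the same cluster. This preserves connectivity and leaves at most $\lfloor s/w\rfloor$ vertices.

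Send each mapped edge $(a,a')$ to the sorted position of its holder, and broadcast it along that row. The PE in the $a'$-th express column keeps it. That PE is within distance $O(w)$ of the $a$-th express row, so simultaneous shifts along local links deliver all edges to their crossings in $O(w)$ steps. Repeat with rows and columns exchanged. The express crossings now hold the adjacency matrix.

**Phase 3:** *{labeling the small graph}* The algorithm of [2] labels the components in $O(\log s)$ fetches, stores and hooking steps. In a hooking step, each edge $(u,v)$ tests $O(1)$ words held by its ends. If the test succeeds, the edge tries to write to the current parent of $u$, and any writer may win.

To implement hooking, the vertices broadcast their words, row $u$ selects one successful edge, and $u$ performs a store. On the express grid, each of these operations takes $O(1)$ steps. Finally, the labels return to the anchors by local links and to the other vertices by fetches. ∎

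### B. Simulation of the RM

**Theorem 1** *One step of the $n\times n$ RM can be simulated deterministically in $O(\log^2 n)$ steps on a static mesh of width $\lceil\log n\rceil$, and in $O(\log^3 n)$ steps on a static mesh of width 1. In both meshes every wire is a row or column segment.*

Proof: We use the local, global and adjustment scheme of [11] recursively. For each boundary port of a block, we maintain a representative boundary port of its component within the block. We also maintain the value that this component would carry if the block were isolated.

To merge four blocks into one of side $s$, form a graph on their $8s$ boundary ports. Each port holds an edge to its representative and, if that port is present, an edge to the facing port. Apply Lemma 2, with each PE playing $O(1)$ PEs.

To combine the values of a component, store a value other than $\phi$ at its label, fetch it back, and store $\perp$ in case of disagreement. One more store and fetch choose a new representative on the outer boundary, if there is one. A downward pass through the saved labelings distributes the final values. There are $w$ levels, each costing $O(w)$ steps.

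To reduce the width to $w$, keep every third tree wire, starting with the longest. A segment serves up to four shorter segments in turn. Make the other two families four times narrower. The time grows by a constant factor.

For width 1, divide the rows into groups of between $2w$ and $4w$ consecutive rows. In each group, give one row to each of the $w$ tree partitions and one row to each of the at most $w$ relay wires. Assign the group's express wires to the tree partition with the same segments. Each physical wire then stands for $O(w)$ identically partitioned wires of the original design.

In each column, the PEs of a group exchange their words in $O(w)$ local steps. They then use the physical wires for $O(w)$ steps and distribute the results in the same way. Column wires are handled symmetrically. Thus a step of the original design costs $O(w)$ steps. ∎

## IV. LOWER BOUND

Let $q$ be a power of two with $\log^5 n\le q<2\log^5 n$, and put
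$$k=q^{10},\qquad \Lambda=n^{1/20},\qquad \varepsilon=10^{-4},\qquad \gamma=2^{-12}.$$

### A. Products of Permutations

A *game* has players with independent private inputs, independent public randomness, and $R\le q$ rounds. In each round, all players simultaneously publish messages of any length. A message depends on its sender's input, the public randomness and the earlier rounds. Let $\Pi^t$ consist of the public randomness and the first $t$ rounds, and let $\Pi=\Pi^R$.

We use the standard rectangle property. Given $\Pi^t$, the inputs are independent. Moreover, the conditional law of a player's input is determined by $\Pi^{t-1}$ and that player's message in round $t$.

Suppose that $k$ of the players are numbered $1,\dots,k$, and that the following hold.

- The input $\omega_i$ of player $i$ determines a uniformly distributed permutation $g_i$ of a set $U$ of $h$ *lanes*, where $n^{1-\varepsilon}\le h\le n$.
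- The first message of player $i$ reveals $g_i$ outside a fixed set $S_i\subseteq U$ with $|S_i|\ge h/q$.

Put $g=g_k\circ\dots\circ g_1$.

We first specify when a player has revealed too much. Let $\mathcal L_i$ consist of the permutations $f$ that agree with $g_i$ outside $S_i$ and have the following property. There are disjoint $J,D\subseteq S_i$ with $|D|\ge|S_i|/8$ such that each $v\in D$ satisfies, for some $1\le t\le R$,
$$\Pr\big[g_i(v)=f(v)\ \big|\ \Pi^t,\ g_i|_J=f|_J\big]>\Lambda/n .$$
The list $\mathcal L_i$ is determined by $\Pi$. Once $J$, $D$ and $f|_J$ are chosen, each value on $D$ has at most $Rn/\Lambda$ possibilities. Hence
$$|\mathcal L_i|\le(3n)^{|S_i|}(R/\Lambda)^{|S_i|/8}\le n^{0.995|S_i|}.\tag{1}$$
Let $\mathcal E$ be the event that $g_i\notin\mathcal L_i$ for at least $k/2$ indices $i$.

**Lemma 3** *Fix $A\subseteq U$ with $|A|\le h/2$. Let $x$ be uniform in $U\setminus A$ and independent of the game. Let $Y$ be a set of at most $\lambda$ lanes, determined by $(\Pi,g|_A,x)$. Then*
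$$\Pr[\mathcal E,\ g(x)\in Y]\le(1+o(1))\frac{\lambda}{h-|A|}+n^{-1/5}.$$

Proof: The *path* of a lane $v$ is $(v,g_1(v),g_2g_1(v),\dots,g(v))$. Its entries lie in *layers* $0,\dots,k$, and its edge $i$ joins layers $i-1$ and $i$.

**Step 1:** *{making two paths nearly independent}* Order $U\setminus A$ at random, and choose $r$ uniformly from $\{0,\dots,\lfloor h/q\rfloor-1\}$. Reveal the paths of $A$ and of the first $r$ lanes in the order. We may take $x$ to be the next lane. Let $X$ be its path, and let $X'$ be the path of the lane after it.

Let $F_t$ consist of $\Pi^t$, $r$ and the revealed paths. Layer $i$ has a set $V_i$ of $N=h-|A|-r$ unrevealed lanes. Revealing paths imposes a separate condition on each input, so the rectangle property also holds for $F_t$. Define the doubly stochastic matrices
$$P_i^t(v,v')=\Pr[g_i(v)=v'\mid F_t]\qquad(v\in V_{i-1},\ v'\in V_i).$$
All entries of $P_i^0$ equal $1/N$. The matrix $P_i^{t+1}$ is determined by $F_t$ and the next message of player $i$.

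Fix $t$, and let $e_r$ be the entropy $H(X\mid F_t)$ for a given $r$. By exchangeability, $I(X;X'\mid F_t)=e_r-e_{r+1}$ for that $r$. These differences telescope, so their average is at most $(k+1)\log n/\lfloor h/q\rfloor$.

Let $\zeta_t$ be $1/N$ plus the total variation distance, given $F_t$, between the law of $(X,X')$ and the product of its marginals. Pinsker's inequality gives $\mathbb E\zeta_t\le n^{-0.49}$. Expanding the square shows that every function $\psi$ from paths to $[0,1]$ satisfies
$$\operatorname{Var}\Big[\frac1N\sum_p\psi(p)\ \Big|\ F_t\Big]\le\zeta_t,\tag{2}$$
where $p$ ranges over the $N$ actual unrevealed paths.

**Step 2:** *{many light edges imply mixing}* A *segment* is any sequence $(v_a,\dots,v_b)$ with $a<b$ and $v_i\in V_i$. Its *$t$-weight* is $\prod_i P_i^t(v_{i-1},v_i)$. Its edge $i$ is *$t$-light* if $P_i^{t'}(v_{i-1},v_i)\le\Lambda/N$ for all $t'\le t$. The segment is *$t$-rich* if at least $2t+1$ of its edges are $t$-light.

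Put $\eta=q^{-3}$. We construct families $G_t$ of segments, determined by $F_t$, with two properties.

- **(a)** For all $a<b$, $v\in V_a$ and $v'\in V_b$, the segments of $G_t$ from $v$ to $v'$ have total $t$-weight at most $(1+t\eta)/N$.
- **(b)** Except with probability $n^{-0.23}$, for every $t\le R$, every $t$-rich segment of $X$ belongs to $G_t$.

Let $G_0$ contain all segments. Suppose that $G_t$ is defined. The *middle* of a $(t+1)$-rich segment is the part strictly between its first and last $(t+1)$-light edges. The middle is $t$-rich. Let $G'$ consist of the $(t+1)$-rich segments whose middle lies in $G_t$.

Fix $a,b,v,v'$, and let $W$ be the total $(t+1)$-weight of the segments of $G'$ from $v$ to $v'$. Put these segments in $G_{t+1}$ if $W\le(1+(t+1)\eta)/N$, and discard them otherwise. This ensures (a). We next show that discarding is rare.

Write $W=\sum_{a<i<j<b}W_{ij}$, according to the layers $i,j$ where the middle starts and ends. In the next two definitions, weight and lightness refer to time $t+1$.

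- $\alpha_i(y)$ is the total weight of segments from $v$ to $y\in V_i$ whose only light edge is the last.
- $\beta_j(y')$ is the total weight of segments from $y'\in V_j$ to $v'$ whose only light edge is the first.

Double stochasticity gives
$$\alpha_i(y),\ \beta_j(y')\le\frac\Lambda N,\qquad\sum_{i,y}\alpha_i(y)\le1,\qquad\sum_{j,y'}\beta_j(y')\le1.\tag{3}$$
With $p$ as in (2),
$$W_{ij}=\mathbb E\Big[\sum_p\alpha_i(p_i)\,\mathbf 1[(p_i,\dots,p_j)\in G_t]\,\beta_j(p_j)\ \Big|\ F_{t+1}\Big].$$

Condition on $F_t$ and on the round-$(t+1)$ messages of all players other than $i+1,\dots,j$. This fixes $\alpha_i$ and $\beta_j$. Because the messages are simultaneous, it leaves $g_{i+1},\dots,g_j$ with their law given $F_t$. The sum over $p$ depends only on these permutations. By (a), the conditional mean of $W_{ij}$ is at most
$$\frac{1+t\eta}{N}\sum_y\alpha_i(y)\sum_{y'}\beta_j(y').$$
By (2), (3) and Jensen's inequality, its conditional variance is at most $(\Lambda^2/N)^2\zeta_t$.

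By (3), the bounds on the means sum to at most $(1+t\eta)/N$. Apply Chebyshev's inequality to each $W_{ij}$, with deviation $\eta/(k^2N)$. Given $F_t$, the segments from $v$ to $v'$ are discarded with probability at most $k^6\Lambda^4\eta^{-2}\zeta_t$.

We always have $W\le k\Lambda/N$, since the segments with a light edge in a specified position have total weight at most $\Lambda/N$. Given $F_{t+1}$, the path $X$ follows one of the segments counted by $W$ with probability $W/N$. Sum over $v,v',a,b,t$. The probability that $X$ ever contains a discarded segment is at most $qk^9\Lambda^5\eta^{-2}n^{-0.49}\le n^{-0.23}$. If it contains none, (b) follows by induction on $t$.

**Step 3:** *{counting the light edges of $X$}* Let $D_{i,t}$ be the set of $v\in V_{i-1}$ whose edge $(v,g_i(v))$ is $t$-light but not $(t+1)$-light. It is determined by $F_t$ and $\omega_i$. Put
$$d_{i,t}=|D_{i,t}|/N,\qquad d_i=\sum_{t<R}d_{i,t}\le1,\qquad L=q^4.$$
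For $i\ge L$, let $I_{i,t}$ indicate that $X_{i-1}\in D_{i,t}$ and $(X_{i-L},\dots,X_{i-1})\in G_t$.

Condition on $F_t$, $X_0$, $\omega_1,\dots,\omega_{i-L}$ and $\omega_i$. This fixes $X_{i-L}$ and $D_{i,t}$, and it does not affect the intervening permutations. By (a), the conditional mean of $I_{i,t}$ is at most $(1+q^{-2})d_{i,t}$.

For fixed $t$, the variables $I_{i,t}-(1+q^{-2})d_{i,t}$ are therefore bounded supermartingale differences along each residue class of $i$ modulo $L$. A class has at most $q^6$ terms. By Azuma's inequality, its sum exceeds $q^{7/2}$ with probability $e^{-\Omega(q)}$. Summing over classes and rounds gives, except with probability $e^{-\Omega(q)}$,
$$\sum_{i,t}I_{i,t}\le\sum_id_i+O(kq^{-3/2}).$$

Assume the event in (b). Suppose that $i>L$ and $X_{i-1}\in D_{i,t}$, but $I_{i,t}=0$. Then edge $i$ of $X$ is $t$-light, and at most $2t$ of the preceding $L-1$ edges are. Any $L$ consecutive positions contain at most $2t+1$ such indices. Over all rounds, the indicators therefore miss at most $q(L+2qk/L)=O(k/q^2)$ edges. Consequently, the number of $R$-light edges of $X$ is at least
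$$\sum_i(1-d_i)-O(kq^{-3/2}).\tag{4}$$

**Step 4:** *{using $\mathcal E$}* For $i\ge2$ and given $r$, the set $V_{i-1}$ is a uniformly random $N$-subset of $U$, because $g_{i-1}$ is uniform. Also $N\ge(1/2-1/q)h$. Hence, except with probability $ke^{-\Omega(h/q)}$, all these sets satisfy $|S_i\cap V_{i-1}|\ge|S_i|/4$.

Suppose that $i\ge2$ and $g_i\notin\mathcal L_i$. Take $J=S_i\setminus V_{i-1}$ in the definition of $\mathcal L_i$. For $t\ge1$, the probabilities in that definition are exactly the entries of $P_i^t$. So fewer than $|S_i|/8$ lanes of $S_i\cap V_{i-1}$ have an edge that is not $R$-light, and $1-d_i\ge1/(8q)$.

On $\mathcal E$, quantity (4) is thus $\Omega(k/q)$, which exceeds $2R+1$. Apart from events of total probability at most $n^{-1/5}$, the event $\mathcal E$ therefore implies $X\in G_R$. Finally, $Y$ is determined by $(F_R,X_0)$, so (a) gives
$$\Pr[X\in G_R,\ X_k\in Y\mid F_R,X_0]\le(1+q^{-2})\lambda/N.$$
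Since $N\ge(1-2/q)(h-|A|)$, the lemma follows. ∎

Say that $g$ is *exposed on $A$* if the conditional probability, given $\Pi$, of the actual value of $g|_A$ exceeds $n^{-(1-4\varepsilon)|A|}$.

**Lemma 4** *For a fixed set $A$ of $h/2$ lanes, $\Pr[\mathcal E,\ g\text{ is exposed on }A]=O(n^{-\varepsilon})$.*

Proof: Order $A$ at random as $x_1,x_2,\dots$. Let $p_j$ be the conditional probability of the actual value of $g(x_j)$, given $\Pi$, the order, and $g(x_1),\dots,g(x_{j-1})$. The product of the $p_j$ is the probability in the definition of exposure.

Let $j\le\lceil(1-\varepsilon)|A|\rceil$, and fix $x_1,\dots,x_{j-1}$. Apply Lemma 3 to this set of lanes. Let $Y$ consist of the values of $g(x)$ whose conditional probability exceeds $n^{-1+2\varepsilon}$, so that $|Y|\le n^{1-2\varepsilon}$. The lane $x$ falls in $A$ with probability at least $\varepsilon/2$, and it is then distributed as $x_j$. Hence
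$$\Pr[\mathcal E,\ p_j>n^{-1+2\varepsilon}]=O(n^{-\varepsilon}).$$
By Markov's inequality, the probability that $\mathcal E$ holds and more than $\varepsilon|A|$ of these $p_j$ exceed $n^{-1+2\varepsilon}$ is $O(n^{-\varepsilon})$. If at most $\varepsilon|A|$ do, the product is at most $n^{-(1-2\varepsilon)^2|A|}$, and $g$ is not exposed. ∎

### B. The Hard Configurations

Fix a static mesh of width $B$, where $1\le B\le(\log n/\log\log n)^2$. The construction depends on its wires. Put
$$T=\lfloor\log^3n\rfloor,\qquad K_0=q^{12},\qquad K=K_0+4q,\qquad m=\Big\lfloor\frac{\varepsilon\log n}{4\log K}\Big\rfloor .$$
Then $m=\Theta(\log n/\log\log n)$ and $(K/K_0)^{2m}\le2$. Let $s_j=s_0K^j$, where $s_0$ is the largest power of two for which $s_m\le n/2$.

**Cells and lanes.** The *top cell* is a square of side $s_m$, and it has level $m$. A cell of level $j\ge1$ is divided into $K\times K$ squares of side $s_{j-1}$. The central $K_0\times K_0$ squares are its *children*, which are cells of level $j-1$. Their union is its *core*. A row of $K_0$ children is a *band*.

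The *lanes* of a level-0 cell are its even rows, counted from zero. The lanes of a higher cell are the rows that are lanes of its children. Thus a level-$j$ cell has $h_j=s_0K_0^j/2\ge s_j/4$ lanes, and $\gamma h_j\ge n^{1-\varepsilon}$.

**Zones.** For a cell $Q$ of level $j\ge1$, a wire is *short* if its length is at most $s_{j-1}$, *long* if its length exceeds $s_{j+1}$, and *medium* otherwise. A wire *leaves* a square if it has an edge with exactly one end in the square.

Consider the $2q$ squares obtained by enlarging the core of $Q$ by $is_{j-1}$ on every side, for $0\le i<2q$. Let $b(Q)s_j$ be the average number of medium wires leaving these squares. By Markov's inequality, we can choose $T+1$ distinct squares
$$Z_Q^0\subset Z_Q^1\subset\dots\subset Z_Q^T$$
among them, each left by at most $2b(Q)s_j$ medium wires. These are the *zones* of $Q$. They grow faster than information can travel over short wires.

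Let $b_j$ be the average of $b(Q)$ over the cells of level $j$.

**Lemma 5** *The top cell can be placed so that $\sum_{j=1}^m b_j\le64B$.*

Proof: Choose its corner uniformly in $\{0,\dots,s_m-1\}^2$. It then lies in a fixed square of side $2s_m$. Let $M_j$ be the total length, within that square, of the wires that are medium at level $j$. A wire is medium at no more than two levels, so $\sum_jM_j\le16Bs_m^2$.

For fixed $i$, a given edge leaves the $i$-th square of some level-$j$ cell with probability at most $2/s_j$. Hence $\mathbb E\sum_Qb(Q)\le2M_j/s_j^2$, where $Q$ ranges over that level. There are at least $(s_m/s_j)^2/2$ such cells, so $\mathbb Eb_j\le4M_j/s_m^2$. Sum over $j$. ∎

**Delays.** Fix such a placement, and put
$$\Delta(Q)=\Big\lfloor\frac{c\log n}{b(Q)+B/m}\Big\rfloor,\qquad c=\frac{\gamma}{16000}.$$
We assign each cell $Q$ of positive level a set $S_Q$ of lanes and a time $\tau(Q)$. The permutation on $S_Q$ will stay hidden from the outside until that time.

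At level 1, let $\tau(Q)=0$, and let $S_Q$ be any $\gamma h_1$ lanes. Now let $P$ have level $j\ge2$. The *value* of a band is the $36k$-th largest $\tau$ among its cells. Let $v_1$ be the $\gamma K_0$-th largest band value, and let $v_2$ be the $(K_0/q)$-th largest.

- If $v_1+\Delta(P)\ge v_2$, call the best $\gamma K_0$ bands *active*. Put $\theta(P)=v_1$ and $\tau(P)=v_1+\Delta(P)$.
- Otherwise, call the best $K_0/q$ bands active. Put $\theta(P)=\tau(P)=v_2$.

Let $S_P$ consist of the lanes of the active bands. Then $h_j/q\le|S_P|\le\gamma h_j$. Each active band has at least $36k$ cells with $\tau\ge\theta(P)$. Since $\Delta\le cm\log n/B$, all these times are at most $T$.

**Lemma 6** *The top cell has $\theta=\Omega(m^2\log n/B)$.*

Proof: The average of $\tau$ over a band exceeds the band's value by at most $36kT/K_0\le1$. The average band value is at most $(1-\gamma)v_1+\gamma v_2+T/q$. On the other hand,
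$$\tau(P)=\max\{v_1+\Delta(P),v_2\}\ge(1-\gamma)(v_1+\Delta(P))+\gamma v_2.$$
So $\tau(P)$ is at least the average over its children, plus $\Delta(P)/2-2$.

Sum this inequality over the levels. By convexity of $1/x$ and Lemma 5, the top cell has
$$\tau\ge\frac{c(m-1)^2\log n}{130B}-3m.$$
Its $\theta$ is smaller by at most $cm\log n/B$. The bound on $B$ gives $m\log n/B\to\infty$, and the lemma follows. ∎

**Configurations.** A cell, or the core of a level-1 cell, can realize any permutation of its lanes from left to right. Lane $i$ runs to column $i$ and moves vertically to the odd row just below its target. It then runs to the last column and moves up one row. The resulting buses are paths that meet only in crossings.

We define a random configuration of each cell $Q$. It realizes a permutation $u_Q$ that fixes the lanes outside $S_Q$. Lanes run straight wherever nothing else is specified, and unused ports are not fused. At level 1, the core realizes a uniformly random permutation of $S_Q$.

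Let $P$ have level $j\ge2$. In each active band, choose $12k$ children with $\tau\ge\theta(P)$, at least three positions apart and not at the ends of the band. Call them the *players* of $P$, and configure them recursively and independently.

Divide the players of a band into 12 *groups* of $k$ consecutive players, numbered from right to left. Fix sets $U_1\supset\dots\supset U_{13}$ of the band's lanes with $|U_a|=2^{1-a}h_{j-1}$, and put $A_a=U_a\setminus U_{a+1}$. For a player $Q$ in group $a$, configure its two neighbors as follows.

- The left neighbor realizes a fixed permutation $\pi$ with $\pi^{-1}(S_Q)\subseteq U_a$.
- The right neighbor realizes $\sigma\pi^{-1}$, where $\sigma$ is a fresh uniformly random permutation of $U_a$.

Together, the three cells realize $\sigma\pi^{-1}u_Q\pi$. This is a uniform permutation of $U_a$, and it agrees with $\sigma$ outside $\pi^{-1}(S_Q)$. Let $g^{(a)}$ be the product over group $a$. It fixes the lanes outside $U_a$, and the band realizes $g^{(1)}\circ\dots\circ g^{(12)}$.

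Finally, in each active band of the top cell, a 1 is written at the left end of every lane of $A_1$. Nothing else is written.

### C. Information Leaving a Cell

Run a simulation algorithm on this random input. A long wire can pass through many cells, and we cannot afford to charge each of them for it. We therefore record only a few of its writers.

For the analysis, give each PE an independent *rank* in $\{0,\dots,\lceil2\log n\rceil\}$, with $\Pr[\text{rank}\ge r]=2^{-r}$. A *$P$-witness* is a tuple (step, wire, bit, PE) such that the PE lies in $P$ and makes that write, and no PE of $P$ with higher rank makes the same write.

Call the ranks *good* if every cell, step up to $T$, wire and bit have at most $10\log n$ witnesses. The execution does not depend on the ranks. Given that exactly $d$ writers reach a rank below the maximum, all of them stop there with probability $2^{-d}$. At least $d$ writers reach the maximum rank with probability at most $1/d!$. A union bound shows that the ranks are good with probability $1-o(1)$.

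Let $Q$ be a player of $P$. Its *$t$-th report* has two parts, with wires classified relative to $Q$:

1. for each medium wire leaving $Z_Q^{t-1}$, the set of bits written on it in step $t$ by the PEs of $Q$;
2. all $P$-witnesses of step $t$ whose wire is long and whose PE lies in $Z_Q^{t-1}$.

The *view of $Q$ at time $t$* consists of the coins, the ranks, the configuration outside the core of $Q$, and the first $t$ reports of $Q$.

**Lemma 7** *Let $P$ be the top cell or a player, of level at least 2, and let $t\le T$. There is a game among the players of $P$ in which each input consists of the player's configuration and its $\sigma$, and each first message is that $\sigma$. Its transcript $\Pi$ has these properties:*

1. *$\Pi$ is determined by the view at time $t$ of any one player of $P$.*
2. *$\Pi$ determines the states after step $t$ of all PEs outside the zones $Z_Q^t$ of these players.*
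3. *If $P$ is itself a player, $\Pi$ determines the view of $P$ at time $t$.*

Proof: Take any set $\mathcal Q$ of players of $P$. Suppose that we know the coins, the ranks, the configuration outside their cores, and their first $t$ reports. We claim that these data determine the states after step $t$ outside $\bigcup_{Q\in\mathcal Q}Z_Q^t$.

This is clear for $t=0$. For the inductive step, take a PE outside these zones. No local link or short wire joins it to a zone $Z_Q^{t-1}$. A medium wire that does so leaves that zone, and the bits written from $Q$ are reported. If a bit is written from such a zone on a long wire, the write has a $P$-witness. That witness is either reported or belongs to a PE whose state is known. Hence everything received by our PE is known, which proves the claim.

The same data determine all $P$-witnesses on long wires. If a witness for a given write is reported, the winning rank is known. Otherwise all its witnesses lie outside the zones.

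We now define the game. Its public randomness consists of the coins, the ranks and the configuration outside $P$. After publishing the permutations $\sigma$, the players publish their first $t$ reports in order. Apply the claim to all players except $Q$. It shows that $Q$ knows the current states in its own cell and outside all zones. So $Q$ can publish the first part of its next report at once.

The witnesses are published in decreasing order of rank, with one round per rank. If a write is outranked within $P$, a highest-ranked writer has already been published or lies outside all zones. Thus each player can recognize its own witnesses. The game has at most $1+T(\lceil2\log n\rceil+1)\le q$ rounds.

Taking $\mathcal Q$ to be a single player gives property 1. Taking all players gives property 2.

For property 3, consider a wire that is medium for $P$ and leaves a zone of $P$. It is not short for the children, and it is not contained in a child. The writes on it from $P$ are therefore determined by the reports and the known states. A wire that is long for $P$ is also long for the children. A witness for the parent of $P$ that lies in $P$ is a $P$-witness, and the known states outside $P$ decide whether it is outranked. ∎

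A player of level $j$ is *quiet at time $t$* if its first $t$ reports contain at most $s_j/q^2$ witnesses. Otherwise it is *loud*. A band is *spoiled* if it has more than $k/2$ loud players.

**Lemma 8** *If the ranks are good, then at any time $t\le T$ a cell $P$ as in Lemma 7 has at most $2K/q^6$ spoiled bands. This is an $o(1)$ fraction of its active bands.*

Proof: Let $P$ have level $j$. The wires that are long for its children have length greater than $s_j$. At most $2Bs_j$ of them lie inside $P$, and at most $4Bs_j$ leave $P$. They have at most $6Bs_j\cdot2T\cdot10\log n\le q^2s_j$ witnesses in $P$. So at most $q^4K$ players are loud, and at most $2q^4K/k$ bands are spoiled. At least $K_0/q$ bands are active. ∎

**Lemma 9** *Let $P$ be a player of level $j$, and let $t\le\tau(P)$. Let $\mathcal L$ be a list of at most $n^{0.995|S_P|}$ permutations, determined by the view of $P$ at time $t$. Then*
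$$\Pr[\text{the ranks are good},\ P\text{ is quiet at time }t,\ u_P\in\mathcal L]\le K^{3j}n^{-\varepsilon}.$$

Proof: We use induction on $j$. For $j=1$ we have $t=0$. The view is then independent of $u_P$, which is uniform over $|S_P|!\ge n^{0.999|S_P|}$ permutations.

Let $j\ge2$ and $t'=\min\{t,\theta(P)\}$. Consider the game of Lemma 7 for $t'$ steps, with transcript $\Pi$. For children and bands, the terms quiet and spoiled refer to time $t'$.

Each group satisfies the assumptions of Section IV-A, with $U=U_a$ and $S_i=\pi^{-1}(S_Q)$. For a player $Q$, the list $\mathcal L_i$ translates into a list for $u_Q$, since $\pi$ and $\sigma$ are known. This list obeys (1), and by Lemma 7 it is determined by the view of $Q$ at time $t'\le\tau(Q)$.

By induction, except with probability $K^{3j-1}n^{-\varepsilon}$, good ranks imply that every quiet player avoids its list. In that case,
$$\text{every group of every unspoiled active band satisfies }\mathcal E.\tag{5}$$

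Let $\mathcal H$ be the event that at most $2K/q^6$ bands are spoiled and that, in every unspoiled active band, no $g^{(a)}$ is exposed on $A_a$. By (5) and Lemmas 4 and 8,
$$\Pr[\text{the ranks are good and }\mathcal H\text{ fails}]\le\big(K^{3j-1}+O(K)\big)n^{-\varepsilon}.\tag{6}$$

Fix $\Pi$. This fixes the spoiled bands, and the groups are now independent. Suppose that a band is to realize a prescribed permutation. Then $g^{(1)}|_{A_1}$ is prescribed, because the other groups fix $A_1$ pointwise. More generally, once $g^{(1)},\dots,g^{(a-1)}$ are chosen, $g^{(a)}|_{A_a}$ is prescribed. The probability of taking that value without being exposed is at most $n^{-(1-4\varepsilon)|A_a|}$.

The sets $A_a$ cover a $1-\gamma$ fraction of the band's lanes. Multiplying over groups and unspoiled bands gives, for every permutation $f$,
$$\Pr[\mathcal H,\ u_P=f\mid\Pi]\le n^{-(1-4\varepsilon)(1-\gamma)(1-o(1))|S_P|}\le n^{-0.999|S_P|}.\tag{7}$$

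By Lemma 7, the view of $P$ at time $t$ is determined by $\Pi$ and the reports of $P$ in steps $t'+1,\dots,t$. We count the possible values of these reports. If $t>t'$, then $t-t'\le\Delta(P)$ and $|S_P|=\gamma h_j\ge\gamma s_j/4$. The first parts use two bits per wire and step, for a total of at most
$$4\Delta(P)b(P)s_j\le4cs_j\log n\le0.001|S_P|\log n$$
bits. There are fewer than $n^5$ possible witness tuples. So if $P$ is quiet at time $t$, the second parts have at most $n^{5s_j/q^2}\le n^{0.001|S_P|}$ possibilities.

Take the union of the lists $\mathcal L$ over all these possibilities. It is determined by $\Pi$ and has at most $n^{0.997|S_P|}$ elements. By (7), the probability that $\mathcal H$ holds and $u_P$ lies in this union is at most $n^{-0.002|S_P|}$. Adding (6) completes the induction. ∎

We can now prove the main theorem.

**Theorem 2** *Let $1\le B\le(\log n/\log\log n)^2$. Every $n\times n$ static mesh of width $B$ needs*
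$$\Omega\Big(\frac{\log^3n}{B(\log\log n)^2}\Big)$$
*steps to simulate one step of the $n\times n$ RM, in the sense of Section II-B. This holds with shared randomness and unlimited local links and computation. It holds even if every bus of the RM is a path, has at most one writer, and carries at most one bit.*

Proof: Let $P$ be the top cell, and suppose that the algorithm finishes within $\theta(P)$ steps. Consider the game of Lemma 7 for that many steps.

Apply Lemma 9 to the players of $P$. Since $K^{3m}n^{-\varepsilon}=o(1)$ and the ranks are good with probability $1-o(1)$, statement (5) holds with probability $1-o(1)$. By Lemma 8 and averaging, some fixed active band has $\Pr[\mathcal E]=1-o(1)$ for its group 1. Let $h$ be the number of its lanes.

Let $Y_1$ be the set of its lanes for which the algorithm outputs 1 at the right boundary of $P$. By Lemma 7, $Y_1$ is determined by $\Pi$. If the output is correct, then $Y_1=g^{(1)}(A_1)$.

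For a uniformly random lane $x$ of the band, put $Y=Y_1$ if $x\in A_1$, and $Y=U_1\setminus Y_1$ otherwise. If $|Y_1|\ne h/2$, put $Y=\emptyset$ instead. A correct output implies $g^{(1)}(x)\in Y$. Lemma 3, with $A=\emptyset$ and $\lambda=h/2$, now shows that the output is correct with probability at most $1/2+o(1)$.

A simulation therefore needs more than $\theta(P)$ steps, and Lemma 6 gives the bound. ∎

**Corollary 1** *The optimal time to simulate one step of the RM is $(\log n)^{2-o(1)}$ at width $\lceil\log n\rceil$ and $(\log n)^{3-o(1)}$ at width 1. A simulation in $O(\log n)$ steps requires width $\Omega((\log n/\log\log n)^2)$.* ∎

## V. CONCLUDING REMARKS

Theorems 1 and 2 determine the exponent of the polylogarithmic gap between the RM and static buses, for both word-wide and single-wire buses. At width $\log n$, straight reconfigurable buses can be replaced at logarithmic cost [10]. Buses that bend and cross cost nearly the square of that, under every fixed layout.

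A factor $(\log\log n)^2$ remains between our bounds. The constants in the lower bound are very small, so its content is asymptotic. It concerns the simulation of a single step, which is the measure used in [11], and it does not rule out savings when many steps are simulated together. Finally, the construction needs crossings to store $\Theta(s\log n)$ bits of connection pattern in a square of side $s$. It gives no bound for reconfigurable meshes whose buses cannot cross.
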